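# When Does One Potential Suffice? Kantorovich–Rubinstein Duality for Many Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual of an optimal transport problem with $m$ marginals has $m$ potentials. The multi-marginal Wasserstein GAN replaces them by fixed multiples $\lambda_i h$ of one function. For continuous costs on a compact metric space and fixed nonzero weights, we determine when this replacement preserves the transport value for all marginals. Apart from costs that are themselves shared potentials, it does so exactly when the weights have equal absolute values, every two variables of opposite sign obey the triangle inequality, and every two of equal sign obey the four-point condition of tree metrics. For weights $\pm1$, we prove a quantitative version for every continuous cost: if these conditions hold up to $\delta$, sharing loses at most $Cm^2\delta$. The constant is absolute and the order $m^2$ is optimal. On finite spaces, $m^2\delta$ is also the best order of additive error achievable with polynomially many cost evaluations. Finally, for Lipschitz costs with an exact shared potential, the estimation error depends on the pooled sample size of all domains.

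## 1 Introduction

Multi-marginal optimal transport compares several distributions at once, and its dual assigns a potential to each of them. For two marginals and a metric cost, the Kantorovich–Rubinstein theorem reduces the potentials to $h$ and $-h$. This is why a Wasserstein GAN needs only one critic [3]. Cao et al. [5] proposed an analogous reduction for many domains: their multi-marginal Wasserstein GAN (MWGAN) uses the potentials $\lambda_1h,\dots,\lambda_mh$. The proposal raises two questions.

First, for which costs is the reduction valid? An equivalence for the sum of pairwise distances is stated in [5, Appendix B], but it fails for fixed weights. Take their default weights $(1,-\frac12,-\frac12)$. Let the two targets be distinct point masses and let the source be their average. Every shared potential sees the weighted sum zero, as it would for identical marginals, yet the transport cost is positive. One therefore needs the correct multi-marginal replacement for the triangle inequality.

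Second, what does the reduction lose, and what does it gain? A cost need not satisfy an exact criterion, so an error bound is needed. Moreover, one potential on a finite space $\mathcal X$ must still satisfy $|\mathcal X|^m$ constraints, so it is not evident that sharing makes the problem easier.

In this paper, we answer both questions through the two-variable slices of the cost. Throughout, costs are continuous on a compact metric space, and the weights are nonzero and fixed before the marginals are given. Our contributions are the following.

- We classify all costs and weights for which one potential is exact (Theorem 1).
- For weights $\pm1$ and every cost, we show that the worst-case loss is determined by the slices up to a factor $O(m^2)$, and that this order is optimal (Theorem 2).
- For weights $\pm1$, we give a polynomial algorithm on finite spaces with an error of optimal order (Theorem 3). For Lipschitz costs, we also give a generalization bound that pools the domains (Theorem 4).

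## 2 Related Work

**Multi-marginal transport.** Duality with $m$ potentials is due to Kellerer [11]. The two-marginal theory with one potential, including the role of the triangle inequality, is treated in [17]. If both the cost and the marginals have a symmetry, the potentials can be chosen to respect it [13]. Here the marginals are arbitrary. Altschuler and Boix-Adserà reduce computation to checking dual feasibility, and solve that problem for graphical, set-optimization, and low-rank plus sparse costs [1]. They also prove hardness results [2]. Theorem 3 uses the same oracle viewpoint with a different structural parameter.

**Discrete convexity and substitutes.** The closest earlier results concern valuated matroids [6], M-convex functions [16] and gross substitutes [12]. For equal weights on a finite space, sufficiency in Theorem 1 can be deduced from Murota's local exchange and intersection theorems [15, 16]. Necessity in that case is akin to the maximal domain theorems for competitive equilibrium [9, 10, 19]. Mixed signs are not covered directly, since even a metric cost is generally not M-convex on its natural domain of signed counting measures.

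Our proof takes three ideas from [15]: the exchange graph, the use of a violating cycle with the fewest arcs, and two matching lemmas. We prove versions of the lemmas that tolerate errors and remain inside this domain. Algorithm 1 follows the greedy methods of [6, 14].

**Approximate substitutes.** Roughgarden, Talgam-Cohen and Vondrák [18] study valuations that are pointwise close to substitutes. Theorem 2 assumes only that local inequalities nearly hold. No nearby exact cost is required.

## 3 Problem Definition

**Notation.** Let $\mathcal X$ be a compact metric space, $m\ge2$, and $c\in C(\mathcal X^m)$. Bold letters denote tuples, and $e_a$ is the unit mass at $a$. We write $\mu=(\mu_1,\dots,\mu_m)$ for probability measures on $\mathcal X$, and $\oplus f(\mathbf x)=\sum_i f_i(x_i)$. The constant $C$ and the constants in $O(\cdot)$ are absolute unless they carry a subscript.

**Problem 1 (Multi-marginal transport [11]).** With $\Pi(\mu)$ the set of couplings, compute
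$$W_c(\mu)=\min_{\pi\in\Pi(\mu)}\int c\,d\pi=\sup_{\oplus f\le c}\ \sum_i\int f_i\,d\mu_i .$$

**Problem 2 (Shared dual).** Given nonzero weights $\lambda_1,\dots,\lambda_m$, compute
$$D_c(\mu)=\sup_{h\in C(\mathcal X)}\Big\{\sum_i\lambda_i\int h\,d\mu_i+\min_{\mathbf x}\Big[c(\mathbf x)-\sum_i\lambda_ih(x_i)\Big]\Big\}.$$

This restricts Problem 1 to $f_i=\lambda_ih+\varepsilon_i$ with constants $\varepsilon_i$, so $D_c\le W_c$. The formulation in [5] omits the constants. Its value is no larger than ours, and is the same when $\sum_i\lambda_i\ne0$.

**Definition 1 (Sharing gap).** The *gap* is $G(c)=\sup_\mu\,[W_c(\mu)-D_c(\mu)]$. The cost is *exact* if $G(c)=0$. It is *trivial* if $c(\mathbf x)=\sum_i\lambda_iv(x_i)+\text{const}$ for some function $v$.

A *slice* is a function $g$ of two coordinates $i\ne j$, obtained from $c$ by fixing the others. It carries the weights $(\lambda_i,\lambda_j)$. Let $G_2(c)$ be the supremum of the gaps of all slices.

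## 4 Duality with a Shared Potential

### 4.1 Classification of Exact Costs

Put $s_i=\operatorname{sign}\lambda_i$. For a slice $g$ in coordinates $i,j$, consider the following conditions, for all $x,y,z,w\in\mathcal X$.

If $s_i\ne s_j$, the *triangle condition* is
$$g(x,x)=g(y,y),\qquad g(x,z)+g(y,y)\le g(x,y)+g(y,z).\tag{T}$$

If $s_i=s_j$, the *four-point condition* is
$$g(x,y)=g(y,x),\qquad \min\{g(x,z)+g(y,w),\ g(x,w)+g(y,z)\}\le g(x,y)+g(z,w).\tag{F}$$

When $-g$ is a metric, (F) says that it is a tree metric [4].

**Definition 2 (Defect).** The *defect* $\Delta(c)$ is the least $\delta\ge0$ such that, in every slice, the relevant equalities and inequalities hold up to an additive error $\delta$.

**Theorem 1 (Classification).** *The following are equivalent.*

1. *The cost $c$ is exact.*
2. *The value $W_c(\mu)$ depends only on $\sum_i\lambda_i\mu_i$.*
3. *Either $c$ is trivial, or $|\lambda_1|=\dots=|\lambda_m|$ and $\Delta(c)=0$.*

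*Moreover, if the $|\lambda_i|$ are not all equal, every cost $c$ is within uniform distance $C_\lambda G_2(c)$ of a trivial cost.*

**Corollary 1 (Smooth costs).** *If $\mathcal X\subset\mathbb R^d$ is compact and convex, every exact cost that is $C^1$ near $\mathcal X^m$ is trivial.*

**Remark 1.** With $N\ge2$ targets, the default MWGAN weights $(1,-1/N,\dots,-1/N)$ admit only trivial exact costs. The weights $(1,-1,\dots,-1)$ admit many nontrivial ones (Section 6).

### 4.2 A Sharp Error Bound

From now on, unless stated otherwise, $\lambda=s\in\{\pm1\}^m$.

**Theorem 2 (Error bound).** *Every continuous cost satisfies*
$$\tfrac13\Delta(c)\ \le\ G_2(c)\ \le\ G(c)\ \le\ Cm^2\Delta(c).$$
*For every sign vector and every $\mathcal X$ with at least two points, some cost has $G_2(c)\le1$ and $G(c)\ge\lfloor m^2/4\rfloor$.*

**Remark 2.** The bound is independent of the size and dimension of $\mathcal X$ and of the magnitude of $c$. It requires neither differentiability nor symmetry of the cost.

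### 4.3 Inter-domain Constraints

Let there be $p$ positive and $q$ negative signs. Reversing all signs changes nothing, so assume $p\ge q$. On a finite space, checking the constraints for a potential $h$ means minimizing
$$c_h(\mathbf x)=c(\mathbf x)-\sum_is_ih(x_i).$$

> **Algorithm 1 (Constraint search).**
> 1. Fix $o\in\mathcal X$. Start at $\mathbf x=(o,\dots,o)$ with all coordinates inactive.
> 2. Activate $p-q$ positive coordinates one at a time. Then activate the rest in pairs of opposite sign.
> 3. After each activation, move to a minimizer of $c_h$ among the tuples obtained from $\mathbf x$ by changing at most two active coordinates.

**Theorem 3 (Computation).** *Let $\mathcal X$ be finite, and let $c$ be given by an evaluation oracle, with $|c|\le\Lambda$.*

1. *Algorithm 1 uses at most $m^3|\mathcal X|^2$ evaluations and minimizes $c_h$ up to $Cm^2\Delta(c)$.*
2. *The value $W_c(\mu)$ can be computed up to $Cm^2\Delta(c)+\epsilon$ with $\operatorname{poly}(m,|\mathcal X|,\Lambda/\epsilon)$ evaluations and arithmetic operations. For exact costs and rational data, it can be computed exactly in time polynomial in $m$, $|\mathcal X|$ and the bit length.*
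3. *Fix any signs and let $|\mathcal X|=2m$. Suppose a randomized algorithm has error less than $m^2/8$ with probability at least $2/3$, for all marginals and all costs with $\Delta(c)\le32$ and $|c|\le m^3$. Then it makes at least $e^{m/16}/6$ evaluations in the worst case.*

## 5 Theoretical Analysis

We next consider estimation from samples. The bound in [5] concerns a critic class of limited capacity, whereas ours concerns the transport value itself. For a signed measure $\xi$ of total mass zero, put $\|\xi\|_{\rm KR}=\sup_{\operatorname{Lip}(h)\le1}\int h\,d\xi$.

**Theorem 4 (Pooled generalization bound).** *Let $c$ be $L$-Lipschitz in each coordinate. For all marginals $\mu,\nu$,*
$$|W_c(\mu)-W_c(\nu)|\le L\Big\|\sum_is_i(\mu_i-\nu_i)\Big\|_{\rm KR}+Cm^2\Delta(c).$$
*If $\mathcal X=[0,1]^d$ with $d\ge3$, and $\hat\mu_i$ is the empirical measure of $n$ samples from $\mu_i$, all samples being independent, then*
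$$\mathbb E\,|W_c(\hat\mu)-W_c(\mu)|\le C_d\,Lm\,(mn)^{-1/d}+Cm^2\Delta(c).$$

For exact costs normalized by $L=1/m$, the rate is $(mn)^{-1/d}$. The error therefore vanishes as domains are added, even with one sample per domain. Lipschitz continuity alone does not give this. For even $m$, the cost $m^{-1}\sum_k|x_{2k-1}-x_{2k}|$ with uniform marginals has error of order $n^{-1/d}$.

## 6 Examples

Define the *signed count* of a tuple by $\sigma(\mathbf x)=\sum_is_ie_{x_i}$.

**M-convex costs.** A function $\Phi$ on integer vectors is M-convex [16] if, whenever $\tau(a)>\tau'(a)$ for $\tau,\tau'$ in its domain, there is $b$ with $\tau(b)<\tau'(b)$ and
$$\Phi(\tau)+\Phi(\tau')\ge\Phi(\tau-e_a+e_b)+\Phi(\tau'+e_a-e_b).$$
If $c=\Phi\circ\sigma$ is finite, each inequality in (T) and (F) is immediate or is an instance of this axiom. Hence $c$ is exact. A standard example is $\Phi(\tau)=\sum_a\phi_a(\tau(a))$ with each $\phi_a$ convex on $\mathbb Z$.

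**Matching costs.** The norm $\|\cdot\|_{\rm KR}$ is a minimum-cost flow value, so it is M-convex on integer vectors of sum zero over any finite metric space [16]. Since (T) and (F) involve finitely many points, $c=\|\sigma+\tau_0\|_{\rm KR}$ is exact for every finitely supported integer measure $\tau_0$ of mass $q-p$. For one source and $N$ targets, this includes the cheapest matching of the $N$ targets to the source and $N-1$ fixed anchors.

## 7 Conclusion

For weights of equal absolute value, multi-marginal Kantorovich–Rubinstein duality is governed by the triangle and four-point conditions, and local errors grow at most quadratically in the number of marginals. For other nonzero weights, only trivial costs are exact. We have not treated weights that depend on the marginals, several shared potentials, or the training of neural critics.

---

# Supplementary Materials

**Organization.** Section A proves estimates for exchanges, and Section B uses them to construct a shared potential. Section C proves Theorem 2. Section D proves Theorem 1 and Corollary 1. Sections E and F prove Theorems 3 and 4.

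## A Preliminaries on Exchanges

In Sections A and B, $\mathcal X$ is finite, $p\ge q$, and $\Delta(c)\le\delta$. Let $d_H$ denote Hamming distance. For $\tau\in\mathbb Z^{\mathcal X}$, let $|\tau^\pm|$ be the masses of its positive and negative parts. The possible signed counts form the set
$$\mathcal B=\{\tau\in\mathbb Z^{\mathcal X}:\ |\tau^+|-|\tau^-|=p-q,\ \ |\tau^+|\le p\}.$$
A *cancelling pair* in a tuple is a positive and a negative coordinate occupying the same point.

**Lemma 1 (Lifting).**

1. *For every $\mathbf x$ and $\tau\in\mathcal B$, there is $\mathbf y$ with $\sigma(\mathbf y)=\tau$ and $d_H(\mathbf x,\mathbf y)\le\|\tau-\sigma(\mathbf x)\|_1$. This holds for all $p,q\ge0$.*
2. *If $\sigma(\mathbf x)=\sigma(\mathbf y)$, then $|c(\mathbf x)-c(\mathbf y)|\le2\delta\,d_H(\mathbf x,\mathbf y)$.*

**Proof.** (1) Write $\sigma=\sigma(\mathbf x)$. The positive and negative entries of $\mathbf x$ form multisets $\sigma^++\nu$ and $\sigma^-+\nu$, where $|\nu|=p-|\sigma^+|$. Add points to $\nu$, or delete points from it, to obtain $\nu'$ of size $p-|\tau^+|$. The multisets $\tau^\pm+\nu'$ differ from the old ones by at most
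$$\|\tau-\sigma\|_1+2\big||\tau^+|-|\sigma^+|\big|\le2\|\tau-\sigma\|_1$$
in total $\ell_1$ norm. The number of entries that must be changed is half of this total.

(2) Consider only the $d$ coordinates where the tuples differ. These subtuples have equal signed counts. Move the cancelling pairs of the first to the locations of those of the second, and then reorder coordinates of equal sign. This takes at most $d/2$ moves and $d$ transpositions. By the equalities in (T) and (F), each changes $c$ by at most $\delta$. ∎

Call $\mathbf x$ *free* if $q=0$ or if it has a cancelling pair. For $q\ge1$, this means $|\sigma(\mathbf x)^+|<p$.

The *exchange* $(a,b)$ adds $e_a-e_b$ to the signed count. It is *allowed* at a free tuple $\mathbf x$ if $q\ge1$, or if $q=0$ and $b$ occurs in $\mathbf x$. An allowed exchange stays in $\mathcal B$. Choose a tuple $\mathbf x^{ab}$ realizing it by Lemma 1(1), and put
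$$u_{\mathbf x}(a,b)=c(\mathbf x^{ab})-c(\mathbf x).$$
Then $d_H(\mathbf x,\mathbf x^{ab})\le2$ and $u_{\mathbf x}(b,b)=0$.

**Lemma 2 (Two exchanges).** *There is an absolute constant $C_0\ge1$ such that, with $\eta=C_0\delta$, the following hold at every free $\mathbf x$.*

1. *If $(a,y)$ and $(y,b)$ are allowed, then $u_{\mathbf x}(a,b)\le u_{\mathbf x}(a,y)+u_{\mathbf x}(y,b)+\eta$.*
2. *Let $\{a,a'\}\cap\{b,b'\}=\emptyset$. Suppose that $(a,b)$ is allowed at $\mathbf x$, that $\mathbf x'=\mathbf x^{ab}$ is free, and that $(a',b')$ is allowed at $\mathbf x'$. Then each of the numbers*
$$u_{\mathbf x}(a,b)+u_{\mathbf x'}(a',b'),\qquad u_{\mathbf x}(a,b)+u_{\mathbf x}(a',b'),\qquad u_{\mathbf x}(a,b')+u_{\mathbf x}(a',b)$$
*is at least the minimum of the other two, minus $\eta$.*

**Proof.** By Lemma 1(2), a signed count may be represented by any tuple at bounded distance from $\mathbf x$, at the price of an error $O(\delta)$.

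(1) If $q\ge1$, apply (T) to the slice in the coordinates of a cancelling pair. Let $q=0$. The case $y=b$ is immediate. Otherwise take the slice in two coordinates occupied by $y$ and $b$. Condition (F) gives
$$g(y,a)+g(y,b)\le g(y,y)+g(a,b)+\delta,$$
which is the claim up to $O(\delta)$.

(2) Put $\sigma=\sigma(\mathbf x)$, $\rho=\sigma-e_b-e_{b'}$ and $\bar\rho=\sigma+e_a+e_{a'}$. We claim that
$$|\rho^-|\le q\quad\text{or}\quad|\bar\rho^+|\le p.$$
For $q=0$, the first alternative holds because the exchanges are allowed. Suppose $q\ge1$ and both fail. Since $|\sigma^-|\le q-1$, both removals increase the negative part, so $\sigma(b),\sigma(b')\le0$. By disjointness, $\bar\rho-e_b-e_{b'}$ has the same positive part as $\bar\rho$, of mass greater than $p$. But this vector is the result of the two exchanges and lies in $\mathcal B$. This contradiction proves the claim.

In the first alternative, $|\rho^+|\le p-2$, and in particular $p\ge2$. Delete two positive coordinates of $\mathbf x$ and apply Lemma 1(1) to the others, with target $\rho$. We obtain a slice in two positive coordinates, at bounded distance from $\mathbf x$, whose entry $(v,w)$ has signed count $\rho+e_v+e_w$. In the second alternative, we likewise obtain a slice in two negative coordinates, with signed counts $\bar\rho-e_v-e_w$.

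In either slice, the sums over the three pairings of $a,a',b,b'$ equal the three displayed numbers plus $2c(\mathbf x)+O(\delta)$. Apply (F). ∎

We now perform many exchanges. Let $\mathbf x$ be free, and suppose
$$\tau=\sigma(\mathbf x)+\sum_{r=1}^k(e_{a_r}-e_{b_r})\in\mathcal B,\qquad a_j\ne b_r\ \text{ for all }j,r.\tag{1}$$
Repetitions among the $a_j$, or among the $b_r$, are permitted. Given real numbers $\alpha_j,\beta_r$, attach to a free tuple $\mathbf z$ the matrix
$$M_{rj}(\mathbf z)=u_{\mathbf z}(a_j,b_r)-\alpha_j-\beta_r.$$

A *path* $\mathbf x=\mathbf x_0,\dots,\mathbf x_k$ performs at each step an allowed exchange $(a_j,b_r)$ from an unused row $r$ and an unused column $j$. All its tuples except possibly the last must be free. The *pivot* $\pi_t$ is the entry of $M(\mathbf x_{t-1})$ used at step $t$. Thus $\sigma(\mathbf x_k)=\tau$, $d_H(\mathbf x,\mathbf x_k)\le2k$, and
$$c(\mathbf x_k)-c(\mathbf x)=\sum_t\pi_t+\sum_r(\alpha_r+\beta_r).\tag{2}$$

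The next lemma is a quantitative counterpart of Murota's upper-bound and unique-max lemmas [15].

**Lemma 3 (Many exchanges).** *Assume (1).*

1. *If all entries of $M(\mathbf x)$ are nonnegative, some path has $\pi_t\ge-(t-1)\eta$ for all $t$. If $q=0$, the order of its rows can be prescribed.*
2. *If $M_{rr}(\mathbf x)=0$ and $M_{rj}(\mathbf x)>2(k-1)\eta$ for $r\ne j$, some path has $\pi_t\le(t-1)\eta$ for all $t$.*

**Proof.** We first show how to keep the tuples free. At the current signed count $\sigma$, call an unused row $r$ *safe* if $\sigma(b_r)>0$, and an unused column $j$ *safe* if $\sigma(a_j)<0$. An exchange in a safe row or column does not increase $|\sigma^+|$.

If nothing is safe, disjointness shows that each remaining exchange, in any order, increases $|\sigma^+|$ by one. Its final value is at most $p$, so all tuples before the last are free. It therefore suffices to pivot in a safe row or column whenever one exists. For $q=0$, all unused rows are safe because $\tau\ge0$, so all remaining exchanges are allowed.

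Suppose we pivot at $(r,j)$ and further steps remain. Let $M,M'$ be the matrices before and after the step. For each remaining entry $(r',j')$, the conclusion of Lemma 2(2) applies to
$$M_{rj}+M'_{r'j'},\qquad M_{rj}+M_{r'j'},\qquad M_{rj'}+M_{r'j}.\tag{3}$$

(1) Select a safe row or column, or any unused row if nothing is safe. Pivot at its smallest remaining entry. One summand of the third number in (3) is then at least $M_{rj}$. Hence the minimum of the remaining entries falls by at most $\eta$ per step.

(2) Always pivot on the diagonal, in a safe row or column if possible. We show by induction that after $t$ steps the remaining entries satisfy
$$M_{rr}\le t\eta,\qquad M_{rj}>(2(k-1)-t)\eta\quad(r\ne j).$$
Let $t\le k-2$ and pivot at $(r,r)$. All off-diagonal entries exceed $(t+2)\eta$, and hence exceed the pivot. For $r'\ne j'$, (3) gives
$$M'_{r'j'}\ge\min\{M_{r'j'},M_{r'r}\}-\eta.$$
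For $r'=j'$, the third number in (3) exceeds the second by more than $\eta$. The second must therefore be at least the first minus $\eta$, which gives $M'_{r'r'}\le M_{r'r'}+\eta$. This completes the induction. ∎

## B Construction of a Shared Potential

**Proposition 1.** *Let $\mathcal X$ be finite and $\oplus f\le c$. There are a function $h$ and constants $\varepsilon_i$ such that $h_i=s_ih+\varepsilon_i$ satisfy*
$$h_i\ge f_i\quad\text{for all }i,\qquad \sum_ih_i(y_i)\le c(\mathbf y)+22m^2\eta\quad\text{for all }\mathbf y.$$

**Proof.**

**Step 1: a free tuple at which the constraint is tight.** If $q=0$, increase $f_1$ by a constant until $\oplus f(\mathbf x)=c(\mathbf x)$ for some $\mathbf x$. In this case put $\mathcal V=\mathcal X$ and $\bar{\mathbf z}=\mathbf z$, and call every tuple balanced.

If $q\ge1$, add a point $*$, put $\mathcal V=\mathcal X\cup\{*\}$, and fix $o\in\mathcal X$. Call $\mathbf z\in\mathcal V^m$ *balanced* if $*$ occupies equally many positive and negative coordinates. Let $\bar{\mathbf z}$ be obtained by replacing $*$ with $o$. For balanced tuples, $\sigma(\bar{\mathbf z})=\sigma(\mathbf z)$. Give all $f_i(*)$ the largest common value for which
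$$\oplus f(\mathbf z)\le c(\bar{\mathbf z})\quad\text{for every balanced }\mathbf z.\tag{4}$$
Equality then holds at some balanced $\mathbf x$ containing $*$.

In both cases, (4) holds, it is tight at $\mathbf x$, and $\bar{\mathbf x}$ is free. Write $u=u_{\bar{\mathbf x}}$.

**Step 2: the exchange graph.** Form a directed multigraph on $\mathcal V$ with two types of arcs.

- For every exchange $(a,b)\in\mathcal X^2$ allowed at $\bar{\mathbf x}$, there is an *exchange arc* $b\to a$ of length $u(a,b)$.
- For every coordinate $i$ and every $v\in\mathcal V$, there is a *coordinate arc* of length $f_i(x_i)-f_i(v)$. It runs $v\to x_i$ if $s_i=1$, and $x_i\to v$ if $s_i=-1$.

We claim that every simple cycle with $\ell$ arcs has length at least
$$-5\eta\,\ell\min\{\ell,2m\}.\tag{5}$$

Suppose not, and choose a violating cycle with the fewest arcs. It is not a loop, since loops have length zero. It has no two consecutive exchange arcs, since by Lemma 2(1) we could merge them, increase the length by at most $\eta$, and still violate (5). Each coordinate contributes at most one arc, because its arcs share a head or share a tail. Hence $\ell\le2m$, and the mean arc length $\theta$ satisfies
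$$\theta<-5\eta\ell.\tag{6}$$

Let $b_r\to a_r$, $1\le r\le k$, be the exchange arcs of the cycle. No $a_j$ equals any $b_r$. Obtain $\mathbf z$ from $\mathbf x$ by setting $z_i=v$ for each coordinate arc $(i,v)$ of the cycle. Such an arc changes the signed count by $e_{\rm tail}-e_{\rm head}$. These differences sum to zero over all arcs of the cycle, so
$$\sigma(\mathbf z)=\sigma(\mathbf x)+\sum_r(e_{a_r}-e_{b_r}).$$
In particular, $\mathbf z$ is balanced, and (1) holds at $\bar{\mathbf x}$. By (4) and tightness at $\mathbf x$,
$$\ell\theta=\sum_ru(a_r,b_r)+\oplus f(\mathbf x)-\oplus f(\mathbf z)\ \ge\ \sum_ru(a_r,b_r)+c(\bar{\mathbf x})-c(\bar{\mathbf z}).\tag{7}$$

Choose $\varphi$ on the vertices of the cycle so that each of its arcs $v\to w$ has length $\theta+\varphi(w)-\varphi(v)$. Put $\alpha_j=\theta+\varphi(a_j)$ and $\beta_r=-\varphi(b_r)$. The matrix $M=M(\bar{\mathbf x})$ then has zero diagonal.

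For $r\ne j$, the arc $b_r\to a_j$ and the part of the cycle from $a_j$ to $b_r$ form a simple cycle with $l$ arcs, where $1\le l<\ell$. Its length is $M_{rj}+l\theta$, and by minimality this is at least $-5\eta l^2$. Using (6),
$$M_{rj}>5\eta\,l(\ell-l)\ge5\eta(\ell-1)\ge2(k-1)\eta.$$
Lemma 3(2) and (2) give a tuple $\mathbf x_k$, with the same signed count as $\bar{\mathbf z}$, such that
$$c(\mathbf x_k)-c(\bar{\mathbf x})\le\sum_ru(a_r,b_r)+\tfrac12k^2\eta.$$
For $k=0$ this holds with $\mathbf x_0=\bar{\mathbf x}$. Also $d_H(\mathbf x_k,\bar{\mathbf z})\le2k+(\ell-k)\le2\ell$, so Lemma 1(2) gives $c(\bar{\mathbf z})\le c(\mathbf x_k)+4\ell\delta$. Substituting in (7),
$$\ell\theta\ge-\tfrac12k^2\eta-4\ell\delta\ge-5\eta\ell^2.$$
This contradicts (6) and proves the claim.

**Step 3: the potential.** Put $\kappa=10m\eta$. By (5), adding $\kappa$ to every arc length leaves no negative cycle. Shortest-path distances from an auxiliary source therefore give $h:\mathcal V\to\mathbb R$ with
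$$h(w)-h(v)\le\operatorname{length}(v\to w)+\kappa\quad\text{for every arc }v\to w.\tag{8}$$
Define
$$h_i=s_i\big(h-h(x_i)\big)+f_i(x_i)+\kappa.$$
For coordinate arcs, (8) says exactly that $h_i\ge f_i$.

Given $\mathbf y\in\mathcal X^m$, write $\sigma(\mathbf y)$ in the form (1) with base $\bar{\mathbf x}$ and $k\le m$. By (8) for exchange arcs, Lemma 3(1) applies with $\alpha_j=h(a_j)$ and $\beta_r=-h(b_r)-\kappa$. Together with (2) and Lemma 1(2), it gives
$$c(\mathbf y)\ge c(\bar{\mathbf x})+\langle h,\sigma(\mathbf y)-\sigma(\mathbf x)\rangle-m\kappa-\tfrac12m^2\eta-2m\delta.$$
Tightness at $\mathbf x$ gives
$$\sum_ih_i(y_i)=c(\bar{\mathbf x})+\langle h,\sigma(\mathbf y)-\sigma(\mathbf x)\rangle+m\kappa.$$
Hence $\sum_ih_i(y_i)-c(\mathbf y)\le2m\kappa+\frac12m^2\eta+2m\delta\le22m^2\eta$. ∎

## C Proof of Theorem 2

**Upper bound.** For finite $\mathcal X$, apply Proposition 1 to optimal potentials for $\mu$, with $\delta=\Delta(c)$. This gives $D_c(\mu)\ge W_c(\mu)-22C_0m^2\Delta(c)$.

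For compact $\mathcal X$, choose a finite set $\mathcal Y\subset\mathcal X$ and a continuous partition of unity $(\chi_y)_{y\in\mathcal Y}$, with $\chi_y$ supported within distance $\epsilon$ of $y$. Put $\mu_i'(y)=\int\chi_y\,d\mu_i$, and let $c'$ be the restriction of $c$ to $\mathcal Y^m$. Let $\omega$ be the largest change in $c$ when every coordinate moves by at most $\epsilon$. Gluing couplings gives $W_c(\mu)\le W_{c'}(\mu')+\omega$.

Extend a function $h$ on $\mathcal Y$ by $\tilde h=\sum_y h(y)\chi_y$. Then $\int\tilde h\,d\mu_i=\int h\,d\mu_i'$. Averaging the constraints with weights $\prod_i\chi_{y_i}(x_i)$ gives $D_c(\mu)\ge D_{c'}(\mu')-\omega$. Since $\Delta(c')\le\Delta(c)$ and $\omega\to0$ as $\epsilon\to0$, the bound follows.

**Lower bounds.** Give the fixed coordinates of a slice $g$ their Dirac marginals. Then $W_c=W_g$. Also $D_c\le D_g$, because the minimum in Problem 2 is over a larger set. Thus $G_2(c)\le G(c)$, for any weights.

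Since $D_g$ depends only on the weighted sum of the marginals, we have, with $\gamma=G_2(c)$,
$$|W_g(\mu)-W_g(\nu)|\le\gamma\quad\text{whenever }\ \lambda_i\mu_i+\lambda_j\mu_j=\lambda_i\nu_i+\lambda_j\nu_j.\tag{9}$$
Write $[xy]=(e_x+e_y)/2$.

For opposite signs, comparing $(e_x,e_x)$ with $(e_y,e_y)$ gives $|g(x,x)-g(y,y)|\le\gamma$. Comparing $(e_x,[xz])$ with $([xy],[yz])$ gives
$$g(x,x)+g(x,z)\le g(x,y)+g(y,z)+2\gamma.$$
So (T) holds up to $3\gamma$.

For equal signs, compare $(e_x,e_y)$ with $(e_y,e_x)$, and $([xy],[zw])$ with $([xz],[yw])$. The value for $([xy],[zw])$ is half the minimum in (F), so (F) holds up to $2\gamma$. Hence $\Delta(c)\le3\gamma$.

**Sharpness.** Choose a continuous $\phi:\mathcal X\to[0,1]$ and points $a,b$ with $\phi(a)=0$ and $\phi(b)=1$. Put $\zeta_i=\phi(x_i)$ if $s_i=1$, and $\zeta_i=1-\phi(x_i)$ otherwise. Let $c=-(\sum_i\zeta_i)^2$. Every slice is a trivial cost minus $(\zeta_i+\zeta_j-1)^2\in[0,1]$. Thus $G_2(c)\le1$.

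Let $k=\lfloor m/2\rfloor$ and use marginals supported on $\{a,b\}$. Dirac marginals with $\sum_i\zeta_i=k$ have value $-k^2$. Marginals under which every $\zeta_i$ has mean $k/m$ have the same signed sum. Coupling them so that all $\zeta_i$ agree gives value at most $-km$. Therefore $G(c)\ge k(m-k)=\lfloor m^2/4\rfloor$. ∎

## D Proofs of Theorem 1 and Corollary 1

In this section the weights are arbitrary nonzero numbers.

**Lemma 4 (Gluing trivial slices).** *Consider a connected graph on the coordinates. If every slice along each of its edges is within $\gamma$ of a trivial cost, then $c$ is within $C_\lambda\gamma$ of a trivial cost.*

**Proof.** Fix $o\in\mathcal X$. Let $\mathbf x[i\leftarrow a]$ denote $\mathbf x$ with its $i$th entry replaced by $a$, and put
$$U_i(\mathbf x,a)=\frac{c(\mathbf x[i\leftarrow a])-c(\mathbf x[i\leftarrow o])}{\lambda_i}.$$
We have $U_i-U_j=O_\lambda(\gamma)$ along edges, and hence for all $i,j$. The function $U_i$ does not depend on $x_i$. Changing the coordinates to $o$ one at a time shows that every $U_i(\mathbf x,a)$ is within $O_\lambda(\gamma)$ of $v(a)=U_1((o,\dots,o),a)$. Telescoping gives
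$$c(\mathbf x)=c(o,\dots,o)+\sum_i\lambda_iv(x_i)+O_\lambda(\gamma).\qquad∎$$

**Proof of Theorem 1.** Statement 1 implies statement 2 by the definition of $D_c$. Trivial costs are exact, so statement 3 implies statement 1 by Theorem 2, after rescaling the weights.

Statement 2 gives (9) with $\gamma=0$. If the $|\lambda_i|$ are equal, the argument following (9) gives $\Delta(c)=0$. It remains to show that otherwise (9) places $c$ within $C_\lambda\gamma$ of a trivial cost. This also proves the last assertion of the theorem.

Take a slice $g$ in coordinates $i,j$ with $r=\lambda_i/\lambda_j$ and $|r|<1$. Given $a,a'\in\mathcal X$, let $(b,b')=(a',a)$ if $r>0$, and $(b,b')=(a,a')$ if $r<0$. For every $y$, the pairs
$$\big(e_a,\ (1-|r|)e_y+|r|e_b\big)\quad\text{and}\quad\big(e_{a'},\ (1-|r|)e_y+|r|e_{b'}\big)$$
have the same weighted sum. Each has a unique coupling, so (9) gives
$$\Big|(1-|r|)\big(g(a,y)-g(a',y)\big)+|r|\big(g(a,b)-g(a',b')\big)\Big|\le\gamma.\tag{10}$$
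The second term does not depend on $y$. Hence $g(a,y)-g(a',y)$ varies with $y$ by at most $2\gamma/(1-|r|)$, and so $g(x,y)=v(x)+w(y)+O_\lambda(\gamma)$ for continuous $v,w$. Substitution in (10) gives
$$v(a)-v(a')=r\big(w(a)-w(a')\big)+O_\lambda(\gamma).$$
Thus $g$ is within $O_\lambda(\gamma)$ of a trivial cost. The graph joining $i$ and $j$ when $|\lambda_i|\ne|\lambda_j|$ is connected, so Lemma 4 applies. ∎

**Proof of Corollary 1.** By Theorem 1, we may assume $\lambda=s$ and $\Delta(c)=0$. For a slice $g$, put
$$\varrho(a,b)=s_is_j\big(g(a,a)+g(b,b)-g(a,b)-g(b,a)\big).$$
This function is symmetric and vanishes on the diagonal. It satisfies the triangle inequality, by (T) or by (F) with its first two points equal. So it is a pseudometric.

Uniform continuity of $\nabla g$ gives $\varrho(a,b)=o(|a-b|)$ uniformly. Subdividing segments shows that $\varrho=0$. For equal signs, this says $g(a,b)=(g(a,a)+g(b,b))/2$. For opposite signs, $g$ minus its diagonal value is antisymmetric and satisfies the triangle inequality, so it has the form $v(a)-v(b)$. Every slice is therefore trivial, and Lemma 4 applies with $\gamma=0$. ∎

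## E Proof of Theorem 3

**Part 1.** Subtracting a shared potential does not change the defect, so we write $c$ for $c_h$ and put $\delta=\Delta(c)$. At each stage we apply Section A to the active coordinates, keeping the others at $o$.

Suppose the current tuple $\mathbf x$ was optimal up to $E$ before the activation. After the activation it is free. Call a tuple *old* if its signed count can be realized with the newly activated coordinates at $o$. By Lemma 1(2), every old tuple has cost at least $c(\mathbf x)-E-2m\delta$.

Let $\gamma\le0$ be the minimum of $u_{\mathbf x}$ over allowed exchanges. The algorithm reaches cost at most $c(\mathbf x)+\gamma$. Let $\mathbf y$ be a tuple that is not old. Apply Lemma 3(1) with $\tau=\sigma(\mathbf y)$, $\alpha_j=\gamma$ and $\beta_r=0$.

We can arrange that $\mathbf x_{k-1}$ is old. When a pair is activated, old means free, so this is automatic. When a single coordinate is activated, all active signs are positive, and old means containing $o$. In that case, place a row with $b_r=o$ last if there is one. If there is none, $o$ is never removed.

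The last step changes the cost by at least $\gamma-m\eta$. By Lemma 1(2),
$$c(\mathbf y)\ge c(\mathbf x)+\gamma-E-m\eta-4m\delta.$$
So the error grows by at most $5m\eta$ per stage. There are at most $m$ stages, each using at most $m^2|\mathcal X|^2$ evaluations.

**Part 2.** Put $\nu=\sum_is_i\mu_i$ and $J(h)=\langle h,\nu\rangle+\min c_h\le W_c(\mu)$. Choose optimal potentials $f$ that are *conjugate*, meaning that each $f_i$ is the largest function feasible with the others. This is achieved by maximizing them one after another. Each then has oscillation at most $2\Lambda$.

Proposition 1 gives $h^*$ with $J(h^*)\ge W_c(\mu)-22m^2\eta$. By conjugacy, $0\le h_1^*-f_1\le22m^2\eta$. Since $\delta\le4\Lambda$ and $J$ is unchanged by adding a constant to $h$, we may take $h^*\in[-R,R]^{\mathcal X}$ with $R=Cm^2\Lambda$.

Run projected online gradient ascent on this box. At the iterate $h^{(t)}$, let Algorithm 1 return $\mathbf x^{(t)}$, and use the affine reward
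$$A_t(h)=c(\mathbf x^{(t)})+\langle h,\nu-\sigma(\mathbf x^{(t)})\rangle.$$
Then $A_t\ge J$ everywhere, and $A_t(h^{(t)})\le W_c(\mu)+5m^2\eta$. The gradients have norm at most $2m$, so the average regret after $T$ steps is $O(Rm\sqrt{|\mathcal X|/T})$ [20]. For a polynomial $T$, this yields
$$W_c(\mu)-22m^2\eta-\epsilon\ \le\ \frac1T\sum_tA_t(h^{(t)})\ \le\ W_c(\mu)+5m^2\eta.$$

For an exact cost, $W_c(\mu)$ is the maximum of $\langle h,\nu\rangle+t$ subject to $t\le c_h(\mathbf x)$ for all $\mathbf x$. Algorithm 1 is an exact separation oracle for this linear program in $|\mathcal X|+1$ variables. The ellipsoid method solves it in polynomial time [8].

**Part 3.** Let $\mathcal X=\{1,\dots,m\}\times\{\pm1\}$, and let $\mu_i$ be uniform on the two points $(i,\pm1)$. For $\xi\in\{\pm1\}^m$, and with $\sigma=\sigma(\mathbf x)$, define
$$t_\xi=\sum_i\xi_i\big(\operatorname{sign}\sigma(i,1)-\operatorname{sign}\sigma(i,-1)\big),\qquad \psi(t)=(|t|-m/2)_+^2,$$
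$$c_0=m\|\sigma\|_2^2,\qquad c_\xi=c_0-\psi(t_\xi).$$
Here $|t_\xi|\le m$, and both costs are bounded by $m^3$. The cost $c_0$ is exact by Section 6.

On a slice, $t_\xi$ varies by at most $4$. Replacing $\psi$ by its tangent at one attained value causes an error in $[0,16]$. The tangent has slope at most $m$ in absolute value. The resulting cost is therefore a constant plus a sum, over the entries $z$ of $\sigma$, of terms $mz^2+\beta\operatorname{sign}z$ with $|\beta|\le m$. These are convex on $\mathbb Z$, so that cost has defect zero by Section 6. Hence $\Delta(c_\xi)\le32$.

We have $W_{c_0}(\mu)=m^2$. The coupling that gives mass $1/2$ to each of the tuples $((i,s_i\xi_i))_i$ and $((i,-s_i\xi_i))_i$ has $|t_\xi|=m$. Thus $W_{c_\xi}(\mu)=m^2-m^2/4$.

Now choose $\xi$ uniformly. For a fixed query, the squares of the coefficients of the $\xi_i$ in $t_\xi$ sum to at most $2m$. Hoeffding's inequality gives
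$$\Pr[c_\xi(\mathbf x)\ne c_0(\mathbf x)]\le2e^{-m/16}.$$
With the same internal randomness, runs of a $Q$-query algorithm on $c_0$ and $c_\xi$ differ with probability at most $2Qe^{-m/16}$. The assumed accuracy forces them to differ with probability at least $1/3$. Hence $Q\ge e^{m/16}/6$. ∎

## F Proof of Theorem 4

Both sides of the first inequality are weakly continuous in the marginals, so we may assume that $\mathcal X$ is finite. Put $\delta=\Delta(c)$. Take conjugate optimal potentials $f$ for $\mu$, which are $L$-Lipschitz. Proposition 1 gives
$$W_c(\mu)-W_c(\nu)\le\sum_is_i\int h\,d(\mu_i-\nu_i)+22m^2\eta.\tag{11}$$

If $q=0$, replace $h$ by $\max_i(f_i-\varepsilon_i)\le h$. This function is $L$-Lipschitz and still satisfies both conclusions of Proposition 1, so (11) holds for it.

If $q\ge1$, move a cancelling pair of $\bar{\mathbf x}$ to $b$, and then move its positive coordinate to $a$. With Lemma 1(2), this shows $u(a,b)\le L\operatorname{dist}(a,b)+O(\delta)$. By (8),
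$$h(a)-h(b)\le L\operatorname{dist}(a,b)+O(m\delta).$$
So $h$ is within $O(m\delta)$ of the $L$-Lipschitz function $a\mapsto\min_{b\in\mathcal X}[h(b)+L\operatorname{dist}(a,b)]$. Using that function in (11) costs $O(m^2\delta)$. Exchanging $\mu$ and $\nu$ completes the proof of the first inequality.

For the second, put $\xi=m^{-1}\sum_is_i(\hat\mu_i-\mu_i)$ and $\bar\mu=m^{-1}\sum_i\mu_i$. By independence, $\mathbb E\,\xi(Q)^2\le\bar\mu(Q)/(mn)$ for each Borel set $Q$. Let $\mathcal Q_j$ be the partition into dyadic cubes of side $2^{-j}$. Cauchy–Schwarz gives
$$\mathbb E\sum_{Q\in\mathcal Q_j}|\xi(Q)|\le2^{jd/2}(mn)^{-1/2}.$$
As in [7], telescope a Lipschitz function through its values at the centers of these cubes. Since $\xi$ has mass zero and total variation at most $2$, for every integer $K\ge0$ we obtain
$$\mathbb E\|\xi\|_{\rm KR}\le C_d\Big(2^{-K}+(mn)^{-1/2}\sum_{j=1}^K2^{j(d/2-1)}\Big).$$
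For $d\ge3$, choose $2^K$ within a factor two of $(mn)^{1/d}$. The right side is then $O_d((mn)^{-1/d})$, and the first inequality finishes the proof. ∎
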